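\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\bm{\lambda}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The Worst User-to-Cache Association in Multi-access Coded Caching with Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a shared-link network with $c$ caches, $K$ users and $N\geq K$ large files, in which every user accesses $r$ of the caches. The profile of a user-to-cache association is the sorted list of the numbers of users on the $\binom{c}{r}$ cache subsets. For decentralized prefetching, Dutta, Thomas and Rajan found the optimal rate when these numbers decrease along one particular ordering of the subsets. For $2\leq r\leq c-2$, this cannot in general be arranged by relabelling the caches. We show that their rate is nevertheless achievable for every association with the same profile, and is therefore the exact worst-case rate for that profile. The result extends to unequal cache sizes, and when no cache is empty or stores the whole library, we determine all the associations that attain the worst case. The delivery scheme is linear. It fills the positions of absent users with virtual subfiles, chosen by exterior algebraic shifting. The same scheme yields, for every $r$ and every profile, the exact worst-case memory-rate tradeoff under uncoded prefetching that does not depend on the association. This tradeoff was previously known for $r=1$ and for uniform profiles.
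\end{abstract}

\begin{IEEEkeywords}
Algebraic shifting, coded caching, decentralized caching, index coding, multi-access coded caching.
\end{IEEEkeywords}

\section{Introduction}

Coded caching uses content stored in advance to make one transmission useful to several users \cite{MAN}. The caches are filled in a prefetching phase, either in a coordinated way \cite{MAN} or independently at random \cite{MANdec}, and the demands are served in a later delivery phase. When every user has its own cache, the optimal rate under uncoded prefetching is known exactly \cite{WTP,YMA}.

When the caches belong to access points, the rate also depends on how the users are associated with them, and this is usually unknown during prefetching. For users that access one cache each, Parrinello, \"Unsal and Elia \cite{PUE} summarize an association by its \emph{profile}, the sorted list of cache loads, and find the optimal worst-case rate for every profile under uncoded prefetching. The decentralized counterpart appears in \cite{DT}.

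In multi-access coded caching \cite{HKD}, each user accesses $r$ of the $c$ caches. The network with one user on each $r$-subset was introduced in \cite{MKR}. Brunero and Elia \cite{BE} found the optimal tradeoff under uncoded prefetching when subsets of the same size serve equally many users, and gave lower bounds on the average rate over ensembles of associations. Schemes for associations arising from combinatorial designs are given in \cite{CWEC}. For cyclic access with cyclically separated prefetching, optimal delivery was recently obtained by determinant-based interference alignment \cite{WWCC}. For arbitrary associations, \cite{Yang} gives graph coloring algorithms and compares them numerically with an index coding bound.

The work closest to ours is that of Dutta, Thomas and Rajan \cite{DTR}, where each cache stores a random fraction $\gamma$ of every file. They list the $r$-subsets as $\fC_1,\fC_2,\ldots$ in increasing order of their binary representations and allow any number $L_i$ of users on $\fC_i$. Their XOR delivery is shown to be optimal if $L_1\geq L_2\geq\cdots$, and its rate can then be written as
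\begin{equation}\label{eq:intro}
\sum_i L_i(1-\gamma)^{\max\fC_i}.
\end{equation}
For $r=1$ the hypothesis costs nothing, since the caches can be relabelled. In general, however, only $c!$ relabellings are available for $\binom{c}{r}!$ arrangements of the loads. This leads to the following question.

\begin{quote}
\emph{If the loads of an arbitrary association are sorted and substituted in \eqref{eq:intro}, is the resulting rate achievable for the original association?}
\end{quote}

The XOR delivery does not achieve it. For $c=4$ and two users on $\{1,2\}$ and $\{3,4\}$, its rate is $q^2+2q^3-q^4$, where $q=1-\gamma$, whereas the sorted expression is $q^2+q^3$. We show that the answer is nevertheless yes. Linear changes of variables in an exterior algebra take the place of the missing relabellings. The contributions of this paper are as follows. They assume large files and at least as many files as users.
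\begin{itemize}
\item For decentralized prefetching with equal or unequal cache sizes, a linear delivery scheme is given that achieves the sorted rate for every association. The sorted rate is thus the exact worst-case rate of the profile, among linear and nonlinear delivery schemes (Theorems~\ref{thm:rate} and~\ref{thm:worst}).
\item For decentralized prefetching with cache fractions strictly between $0$ and $1$, all worst associations are identified. They are those for which the caches can be listed from smallest to largest so that, for every $m$, the subsets of the first $m$ caches carry the $\binom{m}{r}$ largest loads (Theorem~\ref{thm:equality}).
\item For equal cache sizes, the worst-case memory-rate tradeoff of every profile is determined over all uncoded prefetching schemes that do not depend on the association (Theorem~\ref{thm:uncoded}). The single-antenna tradeoff of \cite{PUE} and, through Corollary~\ref{cor:mixed}, the tradeoff of \cite{BE} are special cases.
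\item For equal cache sizes, $0<\gamma<1$ and $2\leq r\leq c-2$, the XOR delivery of \cite{DTR} is shown to be worst-case optimal exactly when the second and the $\binom{c-1}{r}$-th largest loads are equal (Theorem~\ref{thm:xor}). Its loss can be exponential in $r$.
\end{itemize}
These are results on the worst case for a profile. We do not determine the optimal rate of each individual association.

Our algebraic tool is Kalai's exterior shifting \cite{Kalai}, together with the structure of stable ideals \cite{EK,AHH}. We prove the two facts that we need, in a form valid over finite fields. Omitting XORs that depend linearly on the others is an idea of \cite{YMA}, where the dependencies come from repeated demands. Here the server creates the dependencies by inventing subfiles for absent users. Virtual users have been used for a different purpose, demand privacy, in \cite{WC}. Our lower bounds use the standard arguments of \cite{WTP,YMA,PUE,BE,DTR}, and the new part of the work is the achievability.

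Section~\ref{sec:model} gives the model and preliminaries. The delivery scheme and its rate are presented in Section~\ref{sec:delivery}, and its optimality in Section~\ref{sec:opt}. Section~\ref{sec:ext} treats more general settings, and Section~\ref{sec:concl} concludes the paper.

\textit{Notations:} We write $[k]=\{1,\ldots,k\}$ and $[0]=\emptyset$, and take $\binom{a}{b}=0$ for $a<b$. A $k$-set is a subset of $[c]$ of size $k$. For $i\in B$ and $j\notin B$, the set obtained from $B$ by replacing $i$ with $j$ is denoted by $B-i+j$. The \emph{weight} of $B$ is $\nu(B)=\sum_{v\in B}2^v$, and the weight of a family of sets is the sum of the weights of its members.

\section{System Model and Preliminaries}\label{sec:model}

A server holding files $W^1,\ldots,W^N$ of $F$ bits each broadcasts over an error-free link to $K\leq N$ users. There are $c$ caches, and each user accesses $r$ of them. Let $n=\binom{c}{r}$, let $\fC_1,\ldots,\fC_n$ be the $r$-sets in increasing order of weight, and let $m_i=\max\fC_i$. Then $m_1\leq\cdots\leq m_n$, and $m_i\leq m$ if and only if $i\leq\binom{m}{r}$.

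In the prefetching phase the caches store uncoded bits. The subfile $W^j_T$ consists of the bits of $W^j$ stored in exactly the caches of $T\subseteq[c]$, and we call $T$ its \emph{label}. We call a prefetching \emph{monotone} if $|W^j_T|=p_TF+o(F)$ for all $j$ and $T$, where
\begin{equation}\label{eq:monotone}
p_T\leq p_{T-u+v}\qquad\text{whenever } u\in T,\ v\notin T,\ u<v.
\end{equation}
The fraction of a file that is absent from the first $m$ caches is
\[
Q_m=\sum_{T:\,T\cap[m]=\emptyset}p_T ,
\]
which is nonincreasing in $m$. Our main example is \emph{decentralized prefetching}, where cache $v$ independently stores a uniformly random fraction $\gamma_v$ of each file. We number the caches so that $\gamma_1\leq\cdots\leq\gamma_c$. With probability tending to one, the subfile sizes are then as above, with
\[
p_T=\prod_{v\in T}\gamma_v\prod_{v\notin T}(1-\gamma_v),\qquad Q_m=\prod_{v=1}^{m}(1-\gamma_v).
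\]
Condition \eqref{eq:monotone} holds because $\gamma_u(1-\gamma_v)\leq\gamma_v(1-\gamma_u)$ for $u<v$. The model of \cite{DTR} has $\gamma_v=\gamma$ for all $v$, and in that case we write $q=1-\gamma$.

After prefetching, an \emph{association} $\bL=(L_S)$ is revealed, where $L_S\geq0$ is the number of users that access the $r$-set $S$. Its \emph{profile} $\bl=(\lambda_1,\ldots,\lambda_n)$ lists the loads $L_S$ in nonincreasing order. The \emph{sorted association} with profile $\bl$ has $\lambda_i$ users on $\fC_i$.

In the delivery phase every user demands a file, and must decode it without error from the transmission and its $r$ caches. The association, the demands and the positions of the cached bits are known to all. For a given prefetching, $R^*(\bL)$ denotes the infimum of the rates $R$ such that every demand vector can be served with $RF$ bits as $F\to\infty$. For random prefetching, this is required with probability tending to one. Nonlinear delivery is allowed, and the per user rate of \cite{DTR} is obtained on dividing by $K$. The \emph{sorted rate} of a profile is
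\begin{equation}\label{eq:phi}
\Phi(\bl)=\sum_{i=1}^{n}\lambda_iQ_{m_i}.
\end{equation}

\subsection{The Index Coding Bound}

We use the following form of the acyclic index coding bound \cite{WTP,BE,DTR}.

\begin{lemma}\label{lem:acyclic}
Consider any uncoded prefetching. Suppose that user $k$ accesses a nonempty set $S_k$ and demands $W^{d(k)}$, and that the demands are distinct. Then every delivery scheme transmits at least
\[
\sum_{k=1}^{K}\ \sum_{T:\,T\cap[\max S_k]=\emptyset}\big|W^{d(k)}_T\big|
\]
bits. The same holds after any relabelling of the caches.
\end{lemma}
\begin{IEEEproof}
Set all the library bits that are not counted in the sum to zero, and order the users by nondecreasing $\max S_k$. The caches of user $k$ contain no bit counted for user $k$ or for a later user. Their contents are thus determined by the bits counted for earlier users. By induction on $k$, the transmission determines every counted bit, so it is at least as long as their number.
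\end{IEEEproof}

\subsection{An Algebra of Cache Subsets}

Let $\F$ be a finite field of characteristic two with $|\F|>n$, and let
\[
E=\F[x_1,\ldots,x_c]/(x_1^2,\ldots,x_c^2).
\]
This is the exterior algebra on $c$ generators, which has no signs in characteristic two. The monomials $x_B=\prod_{v\in B}x_v$ form a basis. The product $x_Bx_T$ equals $x_{B\cup T}$ if $B\cap T=\emptyset$, and is zero otherwise. We write $[y]_B$ for the coefficient of $x_B$ in $y$.

Every linear form has square zero in $E$. Hence every invertible linear substitution of the variables defines an automorphism of $E$ that preserves degrees. Let $\cG$ be the group of those automorphisms that have the form
\[
g(x_v)=x_v+\sum_{w>v}g_{vw}x_w,\qquad v\in[c].
\]
It is generated by the maps $h=h_{i,j,\theta}$, with $i<j$ and $\theta\in\F$, that send $x_i$ to $x_i+\theta x_j$ and fix the other variables. These act on monomials by
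\begin{equation}\label{eq:elementary}
h(x_B)=\begin{cases}x_B+\theta x_{B-i+j},& i\in B,\ j\notin B,\\ x_B,&\text{otherwise.}\end{cases}
\end{equation}
In particular, for every $g\in\cG$, the element $g(x_B)$ is $x_B$ plus a combination of monomials of larger weight.

\section{Delivery Scheme}\label{sec:delivery}

The scheme serves the users in rounds, with at most one user from each cache subset in a round. We first attach to the subsets occupied in a round a well-structured family of the same size. This family decides which transmissions are made.

\subsection{Shifting of Subsets of Cache Indices}

A family $\Gamma$ of sets of equal size is \emph{left-shifted} if $B-j+i\in\Gamma$ whenever $B\in\Gamma$, $j\in B$, $i\notin B$ and $i<j$. It is \emph{right-shifted} if the same holds with $i>j$. The next lemma is a finite field version of the fact that algebraic shifting produces shifted families \cite{Kalai,AHH}.

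\begin{lemma}\label{lem:shift}
For every nonempty family $\cH$ of $r$-sets, there exist $g\in\cG$ and a left-shifted family $\Gamma$ of $r$-sets with $|\Gamma|=|\cH|$ such that the matrix
\begin{equation}\label{eq:matrix}
\big([g(x_B)]_S\big)_{S\in\cH,\,B\in\Gamma}
\end{equation}
is invertible.
\end{lemma}
\begin{IEEEproof}
For $g\in\cG$ and an $r$-set $B$, let $u_B=([g(x_B)]_S)_{S\in\cH}$. Call $\Gamma$ a \emph{basis for $g$} if the vectors $u_B$, $B\in\Gamma$, form a basis of $\F^{\cH}$. For example, $\cH$ is a basis for the identity. Among all pairs $(g,\Gamma)$ with $\Gamma$ a basis for $g$, choose one that minimizes $\nu(\Gamma)$. Distinct sets have distinct weights, so the basis of minimum weight for this $g$ is unique: it is the one selected by the greedy algorithm.

Suppose that $\Gamma$ is not left-shifted. Then there are $i<j$ for which the number $k$ of sets $B\in\Gamma$ with $j\in B$, $i\notin B$ and $B-j+i\notin\Gamma$ is positive. Replace each of these sets by $B-j+i$. The resulting family $\Gamma'$ satisfies
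\[
|\Gamma'|=|\Gamma|,\qquad|\Gamma'\setminus\Gamma|=k,\qquad\nu(\Gamma')=\nu(\Gamma)-k(2^j-2^i).
\]
By \eqref{eq:elementary}, the vectors belonging to $g\circ h_{i,j,\theta}$ are $u_B(\theta)=u_B+\theta u_{B-i+j}$ if $i\in B$ and $j\notin B$, and $u_B(\theta)=u_B$ otherwise. Consider
\[
P(\theta)=\det\big(u_B(\theta)\big)_{B\in\Gamma'},
\]
a polynomial of degree at most $|\cH|\leq n$.

By multilinearity, the coefficient of $\theta^k$ is a sum of determinants of vectors $u_B$. There is one term for each way of choosing $k$ members of $\Gamma'$ that contain $i$ but not $j$, and replacing $i$ by $j$ in them. Every resulting list of sets has weight $\nu(\Gamma)$. A list with nonzero determinant is therefore a basis of minimum weight for $g$, and so equals $\Gamma$. Exactly one choice produces $\Gamma$, namely the $k$ members of $\Gamma'\setminus\Gamma$. The coefficient of $\theta^k$ is thus $\det(u_B)_{B\in\Gamma}\neq0$.

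Since $|\F|>n$, there is a $\theta\in\F$ with $P(\theta)\neq0$. Then $\Gamma'$ is a basis for $g\circ h_{i,j,\theta}$ with smaller weight than $\Gamma$, a contradiction.
\end{IEEEproof}

\begin{remark}
The proof gives an algorithm. Start from the identity, compute the greedy basis, and apply the above step until that basis is left-shifted. The greedy basis also minimizes $\sum_{\fC_i\in\Gamma}i$, so this sum decreases at each step. At most $n^2$ steps are needed.
\end{remark}

For a family $\Gamma$ of $r$-sets and a family $\cT$ of $t$-sets, define
\[
\cA(\Gamma,\cT)=\{B\cup T:\ B\in\Gamma,\ T\in\cT,\ T\cap[\max B]=\emptyset\}.
\]
In such a union, $B$ consists of the $r$ smallest elements. Therefore
\begin{equation}\label{eq:count}
|\cA(\Gamma,\cT)|=\sum_{B\in\Gamma}\big|\{T\in\cT:T\cap[\max B]=\emptyset\}\big|.
\end{equation}
Grouping sets by their $r$ smallest elements is the partition used in \cite{DTR}, and also the standard decomposition of a stable ideal \cite{EK,AHH}.

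\begin{lemma}\label{lem:product}
Let $\Gamma$ be left-shifted, $\cT$ right-shifted and $g\in\cG$. Every element $X$ of
\[
\cX=\spn\{x_T\,g(x_B):T\in\cT,\ B\in\Gamma\}
\]
is determined by its coefficients $[X]_A$, $A\in\cA(\Gamma,\cT)$, and $\dim\cX=|\cA(\Gamma,\cT)|$.
\end{lemma}
\begin{IEEEproof}
Since $\cT$ is right-shifted, \eqref{eq:elementary} shows that $Z=\spn\{x_T:T\in\cT\}$ is invariant under the generators of $\cG$. Hence $g(Z)=Z$, and
\[
\cX=g\big(\spn\{x_Tx_B:T\in\cT,\ B\in\Gamma\}\big).
\]
Consider disjoint sets $B\in\Gamma$ and $T\in\cT$. If some $u\in T$ is smaller than $v=\max B$, then $B-v+u\in\Gamma$ and $T-u+v\in\cT$. This exchange keeps the union and lowers $\nu(B)$. Repeating it shows that $B\cup T\in\cA(\Gamma,\cT)$. Thus the elements $g(x_A)$, $A\in\cA(\Gamma,\cT)$, form a basis of $\cX$. When these sets are ordered by weight, the square matrix $([g(x_A)]_{A'})$ is triangular with unit diagonal, which proves the lemma.
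\end{IEEEproof}

\subsection{Delivery Algorithm}

Fix a monotone prefetching. We first cut the subfiles into pieces of matching lengths. For each $t\in\{0,\ldots,c\}$, let $\xi_1<\xi_2<\cdots$ be the distinct positive values of $p_T$ with $|T|=t$, and let $\xi_0=0$. Each $\xi_k$ defines a \emph{slice} $(\cT,\omega)$, where
\[
\cT=\{T:|T|=t,\ p_T\geq\xi_k\},\qquad\omega=\xi_k-\xi_{k-1}.
\]
The family $\cT$ is right-shifted by \eqref{eq:monotone}, and
\begin{equation}\label{eq:slices}
\sum_{(\cT,\omega):\,T\in\cT}\omega=p_T .
\end{equation}
Each subfile $W^j_T$ is cut into one piece of $\omega F$ bits for each slice with $T\in\cT$. Short pieces are padded and leftover bits are sent uncoded, at a total cost of $o(F)$ bits. A piece is read as a string over $\F$, and all operations below are applied symbol by symbol. For decentralized prefetching with equal cache sizes, there is at most one slice for each $t$, so no cutting is needed.

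Round $\ell\in[\lambda_1]$ serves the $\ell$-th user of each set in
\[
\cH_\ell=\{S:L_S\geq\ell\}.
\]
Within a round and a slice, let $w_{S,T}$ be the piece with label $T$ of the file demanded by the user on $S$ if $S\cap T=\emptyset$, and let $w_{S,T}=0$ otherwise. The transmissions are given in Algorithm~\ref{alg}. The element $y_T$ exists and is unique because \eqref{eq:matrix} is invertible.

\begin{algorithm}
\caption{Delivery with virtual subfiles}\label{alg}
\begin{algorithmic}[1]
\FOR{$\ell=1,\ldots,\lambda_1$}
\STATE obtain $(g_\ell,\Gamma_\ell)$ from Lemma~\ref{lem:shift} applied to $\cH_\ell$;
\STATE $Y_\ell=\spn\{g_\ell(x_B):B\in\Gamma_\ell\}$;
\FOR{every slice $(\cT,\omega)$}
\STATE for each $T\in\cT$, find $y_T\in Y_\ell$ with $[y_T]_S=w_{S,T}$ for all $S\in\cH_\ell$;
\STATE $X=\sum_{T\in\cT}x_Ty_T$;
\STATE transmit $[X]_A$ for all $A\in\cA(\Gamma_\ell,\cT)$;
\ENDFOR
\ENDFOR
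\end{algorithmic}
\end{algorithm}

For $S\notin\cH_\ell$, the coefficient $[y_T]_S$ is a \emph{virtual subfile} for the absent user on $S$. If all virtual subfiles were zero, the coefficients of $X$ would be the XORs of \cite{DTR}.

\begin{example}
Let $c=4$ and $r=2$, with decentralized prefetching and equal cache sizes. Three users on $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$ demand the files $a$, $b$ and $e$, respectively. The conclusion of Lemma~\ref{lem:shift} holds with $\Gamma=\{\{1,2\},\{1,3\},\{1,4\}\}$, $g(x_1)=x_1+x_2+x_3+x_4$, and $g(x_v)=x_v$ for $v>1$. The virtual subfiles on $\{1,3\}$, $\{2,4\}$ and $\{1,4\}$ are $a_T+b_T$, $b_T+e_T$ and $a_T+b_T+e_T$, where subfiles already available to their own user are read as zero. For $t=1$ the server sends
\begin{align*}
[X]_{\{1,2,3\}}&=a_3+b_1,\\
[X]_{\{1,2,4\}}&=a_4+e_2+(b_1+e_1),\\
[X]_{\{1,3,4\}}&=(a_4+b_4)+a_3+e_1.
\end{align*}
The remaining coefficient $[X]_{\{2,3,4\}}=b_4+e_2$ is their sum. The first user obtains $a_3$ and $a_4$ from the first two coefficients, the second obtains $b_1$ and $b_4$ from the first and the fourth, and the third obtains $e_1$ and $e_2$ from the last two. Over all slices the rate is $q^2+q^3+q^4$, while the XOR delivery has rate $q^2+2q^3$.
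\end{example}

\begin{theorem}\label{thm:correct}
For every monotone prefetching, association and demand vector, all users decode their files from the transmissions of Algorithm~\ref{alg}.
\end{theorem}
\begin{IEEEproof}
Fix a round and a slice. By Lemma~\ref{lem:product}, every user recovers the whole of $X$. Consider the user on $S\in\cH_\ell$ and a label $T\in\cT$ disjoint from $S$. We have
\begin{equation}\label{eq:decode}
[X]_{S\cup T}=w_{S,T}+\sum_{\substack{T'\in\cT,\ T'\neq T\\ T'\subseteq S\cup T}}[y_{T'}]_{(S\cup T)\setminus T'}.
\end{equation}
Each $T'$ in the sum has the same size as $T$ and differs from it, so it meets $S$. The user therefore has the subfiles with label $T'$ of all the files. Since $y_{T'}$ is computed from these subfiles alone, the user can remove the sum and obtain $w_{S,T}$. The pieces whose labels meet $S$ are already in its caches.
\end{IEEEproof}

\subsection{Transmission Rate}

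\begin{theorem}\label{thm:rate}
For every monotone prefetching and every association with profile $\bl$, the rate of Algorithm~\ref{alg} is
\begin{equation}\label{eq:rate}
\sum_{\ell=1}^{\lambda_1}\sum_{B\in\Gamma_\ell}Q_{\max B}\ \leq\ \Phi(\bl).
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:count} and \eqref{eq:slices}, round $\ell$ has rate
\[
\sum_{(\cT,\omega)}\omega\,|\cA(\Gamma_\ell,\cT)|=\sum_{B\in\Gamma_\ell}\ \sum_{T:\,T\cap[\max B]=\emptyset}p_T=\sum_{B\in\Gamma_\ell}Q_{\max B}.
\]
The family $\Gamma_\ell$ consists of $|\cH_\ell|$ distinct $r$-sets. Its $i$-th member in order of weight thus has largest element at least $m_i$, and contributes at most $Q_{m_i}$. Finally, $|\cH_\ell|\geq i$ if and only if $\ell\leq\lambda_i$, so that
\begin{equation}\label{eq:layers}
\sum_{\ell=1}^{\lambda_1}\sum_{i=1}^{|\cH_\ell|}Q_{m_i}=\sum_{i=1}^n\lambda_iQ_{m_i}=\Phi(\bl).
\end{equation}
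This proves \eqref{eq:rate}.
\end{IEEEproof}

\subsection{Comparison with the XOR Delivery}

Consider decentralized prefetching with equal cache sizes. In round $\ell$, Algorithm~2 of \cite{DTR} sends one XOR for every set that contains a member of $\cH_\ell$. Its rate is
\[
R_\oplus(\bL)=\sum_{\ell=1}^{\lambda_1}\sum_{t=0}^{c-r}\sigma_t(\cH_\ell)\,\gamma^tq^{c-t},
\]
where $\sigma_t(\cH)$ is the number of $(r+t)$-sets containing a member of $\cH$. This delivery meets the guarantee of Theorem~\ref{thm:rate} only for special profiles.

\begin{theorem}\label{thm:xor}
Let $0<\gamma<1$ and $2\leq r\leq c-2$. Then $R_\oplus(\bL)\leq\Phi(\bl)$ for all associations with profile $\bl$ if and only if $\lambda_2=\lambda_{\binom{c-1}{r}}$.
\end{theorem}
\begin{IEEEproof}
Let $\cS_k=\{\fC_1,\ldots,\fC_k\}$ and $n'=\binom{c-1}{r}$. A set contains a member of $\cS_k$ exactly when its $r$ smallest elements form one. Hence $\sigma_t(\cS_k)=\sum_{i\leq k}\binom{c-m_i}{t}$. Since $\sum_t\binom{c-m}{t}\gamma^tq^{c-t}=q^m$, it follows from \eqref{eq:layers} that $R_\oplus$ equals $\Phi(\bl)$ on the sorted association. We may therefore compare each round of $k$ users with $\cS_k$.

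If $\lambda_2=\lambda_{n'}$, every round has $k=1$ or $k\geq n'$. For $k=1$, and for $t=0$, the count $\sigma_t$ does not depend on which sets are occupied. For $k\geq n'$ and $t\geq1$, every $(r+t)$-set contains a member of $\cS_k$, so $\sigma_t(\cS_k)$ is as large as possible. Thus $R_\oplus(\bL)\leq\Phi(\bl)$.

Now let $\lambda_2>\lambda_{n'}$, and place the loads $\lambda_1,\ldots,\lambda_n$ on $\fC_1,\fC_n,\fC_2,\ldots,\fC_{n-1}$, in this order. A round with $k\geq2$ users occupies $\cH=\cS_{k-1}\cup\{\fC_n\}$, where $\fC_n=\{c-r+1,\ldots,c\}$. Put $m=m_k$. There are $\binom{c-m}{t}$ sets of size $r+t$ that contain $\fC_n$ and avoid $[m-r]$. The only $r$-subset of $[m]$ that such a set can contain is $\fC_{\binom{m}{r}}$, which is not in $\cS_{k-1}$. Hence $\sigma_t(\cH)\geq\sigma_t(\cS_k)$ for all $t$.

Round $\ell=\lambda_2$ has $2\leq k<n'$, and so $r<m\leq c-1$. In this round, the set $A=\fC_n\cup\{m-r\}$ is not among the sets just counted, and it contains no member of $\cS_{k-1}$. Indeed, if $m\leq c-2$ then $|A\cap[m]|\leq r-1$, and if $m=c-1$ then $A\cap[m]=\fC_{n'-1}$, with $n'-1\geq k$. Hence $\sigma_1(\cH)>\sigma_1(\cS_k)$, and $R_\oplus(\bL)>\Phi(\bl)$.
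\end{IEEEproof}

\begin{remark}
The loss is unbounded. Let $\gamma=1/4$, place $K=\binom{2r}{r}$ users on pairwise disjoint sets, and put $z=K\gamma^r\leq1/2$. Then
\[
R_\oplus=3^r\big(1-(1-\gamma^r)^K\big)\geq3^r\cdot\tfrac34z,\qquad
\Phi=3^r\sum_{s=r}^{2r}\binom{2r}{s}\gamma^sq^{2r-s}\leq3^r\cdot\tfrac32z\big(\tfrac34\big)^r,
\]
where $\Phi$ is evaluated by \eqref{eq:binomial} below. The ratio is at least $\frac12(4/3)^r$.

The loss is also unbounded when the access sets overlap heavily. Let $c=2r$, and let the caches store disjoint fractions $1/c$ of each file, so that $Q_m=1-m/c$. Group the $r$-sets by the sum of their elements modulo $c$, and place one user on each set of a largest group. Then $K\geq n/c$. No $(r+1)$-set contains two occupied sets, so each XOR serves one user and the XOR rate is $K/2$. On the other hand, $\binom{c-k}{r}\leq2^{-k}n\leq2^{-k}cK$ gives
\[
\Phi=\frac1c\sum_{k=1}^{r}\min\Big\{K,\binom{c-k}{r}\Big\}\leq\frac{K(\lceil\log_2c\rceil+1)}{c}.
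\]
\end{remark}

\section{Worst-case Optimality of the Delivery Scheme}\label{sec:opt}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:worst}
Let $N\geq K$. For every monotone prefetching and every profile $\bl$, the maximum of $R^*(\bL)$ over the associations with profile $\bl$ equals $\Phi(\bl)$, and the sorted association attains it. In particular, for decentralized prefetching with $\gamma_1\leq\cdots\leq\gamma_c$,
\[
\max_{\bL}R^*(\bL)=\sum_{i=1}^{n}\lambda_i\prod_{v=1}^{m_i}(1-\gamma_v).
\]
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:acyclic} and Theorems~\ref{thm:correct} and~\ref{thm:rate} give
\begin{equation}\label{eq:sandwich}
\sum_SL_SQ_{\max S}\leq R^*(\bL)\leq\Phi(\bl).
\end{equation}
The two bounds coincide for the sorted association.
\end{IEEEproof}

In the rest of this section we find all the maximizers for decentralized prefetching. Call an association \emph{nested} if the caches can be numbered in nondecreasing order of size so that
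\[
L_S\geq L_{S'}\qquad\text{whenever }\max S<\max S'.
\]
Call a set $U\subseteq[c]$ \emph{small} if no cache in $U$ is larger than a cache outside $U$. Call it \emph{dominant} if $L_S\geq L_{S'}$ for all $r$-sets $S\subseteq U$ and $S'\not\subseteq U$. With equal cache sizes, every set is small.

\begin{lemma}\label{lem:chain}
If there is a small dominant $m$-set for every $m\in[c]$, then the association is nested.
\end{lemma}
\begin{IEEEproof}
It suffices to find small dominant sets $U_1\subset\cdots\subset U_c=[c]$ with $|U_m|=m$, since we can then number the caches so that $U_m=[m]$. Suppose that $U_{m+1}$ has been found. Take a small dominant $m$-set $U$, choose $v\in U_{m+1}\setminus U$, and put $U_m=U_{m+1}\setminus\{v\}$.

Caches outside $U$ have size at least $\gamma_{m+1}$, and caches in $U_{m+1}$ have size at most $\gamma_{m+1}$. So $v$ is a largest cache of $U_{m+1}$, and $U_m$ is small.

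If $m<r$, then $U_m$ is trivially dominant, and if $U\subset U_{m+1}$, then $U_m=U$. Otherwise there is an $r$-set $S_1\subseteq U$ with $S_1\not\subseteq U_{m+1}$. Let $S\subseteq U_m$ and $S'\not\subseteq U_m$. If $S'\not\subseteq U_{m+1}$, then $L_S\geq L_{S'}$ because $U_{m+1}$ is dominant. If $S'\subseteq U_{m+1}$, then $v\in S'$, so $S'\not\subseteq U$ and $L_S\geq L_{S_1}\geq L_{S'}$. Hence $U_m$ is dominant.
\end{IEEEproof}

\begin{theorem}\label{thm:equality}
Let $N\geq K$, and consider decentralized prefetching with $0<\gamma_1\leq\cdots\leq\gamma_c<1$. An association $\bL$ with profile $\bl$ satisfies $R^*(\bL)=\Phi(\bl)$ if and only if it is nested. For every other association, some linear delivery scheme has rate strictly below $\Phi(\bl)$.
\end{theorem}
\begin{IEEEproof}
If $\bL$ is nested, number the caches as in the definition. This leaves the numbers $Q_m$ unchanged, and the sets with largest element $m$ now carry the loads $\lambda_i$ with $m_i=m$. The two bounds in \eqref{eq:sandwich} therefore coincide.

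Suppose that $\bL$ is not nested. By Lemma~\ref{lem:chain}, there is an $m$, necessarily with $r\leq m<c$, such that no small $m$-set is dominant. Every small $m$-set $U$ then satisfies
\begin{equation}\label{eq:deficit}
\sum_{S\subseteq U}L_S<\Lambda,\qquad\text{where }\Lambda=\sum_{i\leq\binom{m}{r}}\lambda_i=\sum_{\ell}k_\ell,\quad k_\ell=\min\Big\{|\cH_\ell|,\binom{m}{r}\Big\}.
\end{equation}
If some $\Gamma_\ell$ has fewer than $k_\ell$ members inside $[m]$, then its $k_\ell$-th member has largest element greater than $m\geq m_{k_\ell}$. Since $Q_1>\cdots>Q_c$, the inequality in \eqref{eq:rate} is strict and we are done. We may thus assume that every $\Gamma_\ell$ has $k_\ell$ members inside $[m]$.

The value $p_T$ is proportional to $\prod_{v\in T}\gamma_v/(1-\gamma_v)$. Among the $(c-m)$-sets, it is therefore largest exactly on the complements of the small $m$-sets. These complements form the family $\cT$ of a slice $(\cT,\omega)$ with $\omega>0$. We save one transmission in this slice by coding across the rounds.

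\emph{Step 1: Choice of $g_\ell$.} Keep $\Gamma_\ell$ fixed and regard the entries $g_{vw}$ as variables. The determinant of \eqref{eq:matrix} is a nonzero polynomial in them, by Lemma~\ref{lem:shift}. For each $T\in\cT$, so is the determinant of the $c$ linear forms
\begin{equation}\label{eq:forms}
g(x_1),\ldots,g(x_m),\qquad x_v\ \ (v\in T).
\end{equation}
To see this, take a bijection $\tau$ from $T\cap[m]$ to $[c]\setminus(T\cup[m])$, put $g(x_v)=x_v+x_{\tau(v)}$ for $v\in T\cap[m]$, and fix the other variables. The forms \eqref{eq:forms} then span all the variables. Over a sufficiently large finite extension of $\F$, the product of these polynomials takes a nonzero value. After enlarging $\F$, we may therefore choose each $g_\ell$ so that \eqref{eq:matrix} is invertible and \eqref{eq:forms} is a basis for every $T\in\cT$. We also take $|\F|>|\cT|$.

\emph{Step 2: An unused direction for each label.} Fix $T\in\cT$. Since \eqref{eq:forms} is a basis of the linear forms, the products $x_Tg_\ell(x_B)$ with $B\subseteq[m]$ are images of distinct monomials under an automorphism of $E$. They are linearly independent, so $\dim x_TY_\ell\geq k_\ell$. The space $V_T=\bigoplus_\ell x_TY_\ell$ of tuples indexed by the rounds thus has dimension at least $\Lambda$. Impose on $z=(z_\ell)\in V_T$ the conditions
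\[
[z_\ell]_{S\cup T}=0\qquad\text{for all $\ell$ and all $S\in\cH_\ell$ with }S\cap T=\emptyset.
\]
Their number is $\sum_{S\subseteq[c]\setminus T}L_S$, which is less than $\Lambda$ by \eqref{eq:deficit}. Hence they have a nonzero solution $z^T\in V_T$.

\emph{Step 3: Removing one dimension.} Let $\cX_\ell$ be the space of Lemma~\ref{lem:product} for $(\Gamma_\ell,\cT,g_\ell)$, and let $V=\bigoplus_\ell\cX_\ell$. This space contains every $V_T$, and Algorithm~\ref{alg} makes $\dim V$ transmissions in the slice. Fewer than $|\F|$ hyperplanes cannot cover the dual of $V$, so there is a linear functional $\psi$ on $V$ with $\psi(z^T)\neq0$ for all $T\in\cT$. Let $e^T\in V_T$ be the tuple of the terms $x_Ty_T$ formed in the different rounds, and replace it by
\[
\tilde e^{\,T}=e^T-\frac{\psi(e^T)}{\psi(z^T)}\,z^T .
\]
This tuple lies in $V_T$ and is a linear function of subfiles with label $T$ alone. Its component in round $\ell$ still has coefficient $w_{S,T}$ at $S\cup T$ for every $S\in\cH_\ell$ disjoint from $T$. All users can therefore decode from $\sum_T\tilde e^{\,T}$ as in \eqref{eq:decode}. This sum lies in the kernel of $\psi$, so $\dim V-1$ transmissions describe it. The total rate is at most $\Phi(\bl)-\omega$.
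\end{IEEEproof}

Step 3 is similar in spirit to the compression by generic linear combinations used with local colorings in index coding \cite{SDL}.

\begin{example}
Let $c=4$ and $r=2$, with equal cache sizes and $0<\gamma<1$, and consider the profile $(3,3,3,1,1,1)$. Every association with this profile can be served at rate $3q^2+6q^3+3q^4$. This rate is necessary exactly when the three pairs of load $3$ form a triangle. When they form a star or a path, the optimal rate is strictly smaller.
\end{example}

\section{Extension to More General Settings}\label{sec:ext}

\subsection{Arbitrary Uncoded Prefetching}

Now let each cache store any $MF$ bits of the library. As in \cite{PUE}, the prefetching may not depend on the association, although it may depend on the profile. Let $R^*_{\mathrm u}(M,\bl)$ be the least rate, over such prefetchings and all delivery schemes, that suffices for all associations with profile $\bl$ and all demands.

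\begin{theorem}\label{thm:uncoded}
For $N\geq K$, every $r\in[c]$ and every profile $\bl$, the function $R^*_{\mathrm u}(M,\bl)$ is the piecewise linear curve through the points $(tN/c,\rho_t)$, $t=0,\ldots,c$, where
\[
\rho_t=\frac{1}{\binom{c}{t}}\sum_{i=1}^{n}\lambda_i\binom{c-m_i}{t}.
\]
\end{theorem}
\begin{IEEEproof}
Let $(\alpha_t)$ be the probability distribution with mean $cM/N$ supported on $\lfloor cM/N\rfloor$ and $\lceil cM/N\rceil$. The centralized prefetching of \cite{MAN} with memory sharing has $p_T=\alpha_{|T|}/\binom{c}{|T|}$. It is monotone, with $Q_m=\sum_t\alpha_t\binom{c-m}{t}/\binom{c}{t}$. By Theorems~\ref{thm:correct} and~\ref{thm:rate}, the rate $\sum_t\alpha_t\rho_t$ is achievable for every association with profile $\bl$.

For the converse, take any uncoded prefetching, and let $\beta_t$ be the fraction of the library stored in exactly $t$ caches. Then $\sum_tt\beta_t\leq cM/N$. Choose a uniformly random permutation $\pi$ of the caches, place $\lambda_i$ users on $\pi(\fC_i)$, and independently choose uniformly random distinct demands. A bit stored in $t$ caches is absent from the caches $\pi([m_i])$ with probability $\binom{c-m_i}{t}/\binom{c}{t}$. Applying Lemma~\ref{lem:acyclic} in the order given by $\pi$ and taking expectations shows that the worst-case rate is at least $\sum_t\beta_t\rho_t$.

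We have $\binom{c-m}{t}/\binom{c}{t}=\binom{c-t}{m}/\binom{c}{m}$. The differences $\binom{c-t}{m}-\binom{c-t-1}{m}=\binom{c-t-1}{m-1}$ are nonnegative and nonincreasing in $t$, so $(\rho_t)$ is nonincreasing and convex. Jensen's inequality now gives $\sum_t\beta_t\rho_t\geq\sum_t\alpha_t\rho_t$.
\end{IEEEproof}

\begin{remark}
For $r=1$ we have $m_i=i$, and Theorem~\ref{thm:uncoded} is the single-antenna result of \cite{PUE}. If $\lambda_i=L$ for all $i$, then $\rho_t=L\binom{c}{t+r}/\binom{c}{t}$, as in \cite{MKR,BE}.
\end{remark}

\subsection{Unequal Access Degrees, Inactive Users and Unequal Files}

\begin{corollary}\label{cor:mixed}
Suppose that the users have different access degrees, and that a profile $\bl^{(r)}$ is prescribed for each degree $r\in[c]$. If $N$ is at least the total number of users, then Theorems~\ref{thm:worst} and~\ref{thm:uncoded} hold with their rate expressions summed over $r$.
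\end{corollary}
\begin{IEEEproof}
Serve each degree separately, noting that the prefetching does not depend on $r$. For the lower bounds, use the sorted association in every degree, with one common ordering of the caches. The bound of Lemma~\ref{lem:acyclic} is then the sum of the bounds for the separate degrees. A sum of convex nonincreasing sequences is convex and nonincreasing, so the last step in the proof of Theorem~\ref{thm:uncoded} still applies.
\end{IEEEproof}

The last two results concern the basic network of \cite{DTR}, which has $L$ users on every $r$-set. Unsorted loads arise there as well, when some users are inactive or when the files differ in size.

\begin{corollary}\label{cor:inactive}
Consider the basic network with decentralized prefetching, equal cache sizes and $0<\gamma<1$. Suppose that $L\binom{m}{r}\leq N$ users are active, where $r\leq m\leq c$. The maximum of the optimal rate over all choices of the active users is
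\[
L\sum_{s=r}^{m}\binom{m}{s}\gamma^{s-r}(1-\gamma)^{m-s+r}.
\]
It does not depend on $c$, and equals the rate of the fully active network with $m$ caches.
\end{corollary}
\begin{IEEEproof}
The profile has $\lambda_i\leq L$ and sum $L\binom{m}{r}$. Since $q^{m_i}$ is nonincreasing in $i$, the largest possible value of $\Phi$ is $L\sum_{i\leq\binom{m}{r}}q^{m_i}$. Form a random subset of $[m]$ by including each element independently with probability $\gamma$. It has $\fC_i$ as its $r$ smallest elements with probability $\gamma^rq^{m_i-r}$. Hence
\begin{equation}\label{eq:binomial}
\sum_{i\leq\binom{m}{r}}q^{m_i}=\Big(\frac q\gamma\Big)^r\sum_{s=r}^{m}\binom{m}{s}\gamma^sq^{m-s},
\end{equation}
and the claim follows from Theorem~\ref{thm:worst}.
\end{IEEEproof}

\begin{corollary}
Consider the basic network with all $K=Ln\leq N$ users active and decentralized prefetching with fractions $\gamma_1\leq\cdots\leq\gamma_c$. Let file $j$ have $f_jF$ bits, where $f_1\geq\cdots\geq f_N$ are positive integers. The maximum of the optimal rate over all vectors of distinct demands, in units of $F$, is
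\[
\sum_{j=1}^{K}f_j\,Q_{m_{\lceil j/L\rceil}}.
\]
\end{corollary}
\begin{IEEEproof}
Cut the files into blocks of $F$ bits. A user demanding file $j$ is equivalent to $f_j$ users on the same caches demanding distinct blocks. The profile of the resulting association satisfies $\sum_{i\leq s}\lambda_i\leq\sum_{j\leq sL}f_j$ for every $s$. By summation by parts, $\Phi(\bl)$ is a nonnegative combination of the partial sums on the left, which gives the upper bound. If the users on $\fC_i$ demand the files $(i-1)L+1,\ldots,iL$, then all these inequalities are equalities and the association is sorted. The bound is then attained, by \eqref{eq:sandwich}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

The sorted associations studied in \cite{DTR} turn out to be the hardest ones to serve. For $N\geq K$ and large files, their rate is achievable for every association with the same profile, once the positions of absent users are filled with suitable virtual subfiles. This determines the worst-case rate of every profile under decentralized prefetching, and the worst-case memory-rate tradeoff under uncoded prefetching that does not depend on the association. We have not addressed libraries with fewer files than users. We also do not know whether the sorted rate can always be reached by a scheme in which each missing piece is decoded from a single transmitted XOR.

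\end{document}
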